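# On the Estimation Error of Model Reprogramming: A Trace-Counting Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Model reprogramming reuses a frozen classifier by learning only a map on its inputs and a map on its outputs. Ye, Chen and Liu recently bounded the estimation error of this procedure in terms of a *reachability* count and a *conditional relabeling* count. Their proof quotes the Vapnik–Chervonenkis inequality, whose standard proofs combine symmetrization with a concentration estimate. We give a self-contained proof that replaces both steps by one count. If a sample underrepresents a set, we append a few random points, ask that *all* of them land in that set, and compare two binomial coefficients. This proves the theorem under its original hypotheses, with the constant $4\sqrt6$ lowered to $2\sqrt6$. The proof uses no random signs, exponential moments or concentration inequalities.

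## 1 Introduction

A pre-trained classifier is often available for queries but not for retraining. *Model reprogramming* (MR) [2, 3] applies such a classifier to a new task by learning how to present inputs to it and how to rename its outputs. The main theorem of Ye, Chen and Liu [1, Theorem 1] quantifies the data this requires. With $n$ examples, empirical risk minimization (ERM) has estimation error of order $\sqrt{(\log G)/n}$, where $G$ is the product of two growth functions, one for each learned map.

**Gap.** It is immediate that $G$ bounds the number of prediction patterns on $2n$ points. The substance of the theorem is the passage from that count to a probability, and for this step [1] cites the Vapnik–Chervonenkis (VC) inequality [4, 5].

The classical proof of that inequality compares the sample with a ghost sample, splits the pooled data at random, and applies a tail bound. The shortest earlier proof we know performs the symmetrization inside an exponential moment; see [6, Section 2.3], [7] and, for a recent use, [8]. Other treatments start from Chernoff's bound [9] or finish with a normal approximation [10]. Each route has two layers: a concentration estimate for one fixed pattern, and a reduction of the whole class to that estimate. This raises two questions.

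① Can the theorem be proved directly from the count of patterns?

② Does such a proof give a weaker bound?

**Answer to ①.** It can. We show that if large deviations are likely on $n$ points, then there are many patterns on slightly more than $n$ points (Lemma 1). The argument consists of one use of independence, one use of the AM–GM inequality, and one binomial identity. The wrapper has few patterns, so the theorem follows (Theorem 1).

**Answer to ②.** It does not. Theorem 1 has the hypotheses and growth terms of [1], with half the constant. For small deviations, the same count gives the optimal leading exponent $2n\varepsilon^2$ (Corollary 1).

**Contribution.** The factorized bound and its growth functions are due to [1]. Our contribution is the counting proof, which relies on no cited result. Section 4 compares it with earlier proofs and credits the ideas it builds on.

## 2 Hard-Label Model Reprogramming

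This section recalls the setting of [1]. We write $[m]=\{1,\dots,m\}$, and logarithms are natural.

### 2.1 Wrapper class and estimation error

Fix a measurable source classifier $f_{\rm S}:\mathcal X_{\rm S}\to[K_{\rm S}]$. Let $\mathcal G$ be a nonempty class of measurable maps $\mathcal X_{\rm T}\to\mathcal X_{\rm S}$, and let $\mathcal H$ be a nonempty class of maps $[K_{\rm S}]\to[K_{\rm T}]$. The wrapper class is
$$
\mathcal F_{\rm MR}=\{h\circ f_{\rm S}\circ g:\ g\in\mathcal G,\ h\in\mathcal H\}.
$$
Let $Z_i=(X_i,Y_i)$ be i.i.d. with law $P_{\rm T}$ on $\mathcal X_{\rm T}\times[K_{\rm T}]$. The learner sees $Z_1,\dots,Z_n$. The true and empirical risks are
$$
R_{\rm T}(f)=P_{\rm T}\{(x,y):f(x)\ne y\},\qquad
\widehat R_n(f)=\frac1n\sum_{i=1}^n\mathbf 1\{f(X_i)\ne Y_i\}.
$$

**Definition 1 (Approximate ERM and estimation error).** We call $\widehat f_n\in\mathcal F_{\rm MR}$ an *$\eta_n$-approximate ERM* if $\widehat R_n(\widehat f_n)\le\widehat R_n(f)+\eta_n$ for all $f\in\mathcal F_{\rm MR}$. Its *estimation error* is
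$$
\mathcal E^{\rm est}_{\rm T}(\widehat f_n)=R_{\rm T}(\widehat f_n)-\inf_{f\in\mathcal F_{\rm MR}}R_{\rm T}(f).
$$

We keep the standing convention of [1, Appendix A] that $\mathcal F_{\rm MR}$ is *pointwise measurable*. That is, there is a countable $\mathcal F_0\subseteq\mathcal F_{\rm MR}$ such that every $f\in\mathcal F_{\rm MR}$ is the pointwise limit of a sequence in $\mathcal F_0$.

### 2.2 Reachability and relabeling growth

**Definition 2 (Growth functions [1]).** For $x\in\mathcal X_{\rm T}^m$ and $z\in[K_{\rm S}]^m$, put
$$
\mathrm{Rea}_{\mathcal G}(x)=\{(f_{\rm S}(g(x_i)))_{i\le m}:g\in\mathcal G\},\qquad
\mathrm{Rel}_{\mathcal H}(z)=\{(h(z_i))_{i\le m}:h\in\mathcal H\}.
$$
The two growth functions are
$$
\Pi_{\mathcal R}(m)=\max_x|\mathrm{Rea}_{\mathcal G}(x)|,\qquad
\Pi_{\mathcal H\mid\mathcal R}(m)=\max_x\ \max_{z\in\mathrm{Rea}_{\mathcal G}(x)}|\mathrm{Rel}_{\mathcal H}(z)|.
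$$

## 3 Factorized PAC Bound by Counting Traces

Sections 3.1 and 3.2 answer question ①, and Section 3.3 completes the answer to question ②. Appendix A contains the full proofs.

### 3.1 Extension before counting

Let $Z_1,Z_2,\dots$ be i.i.d. with any law $P$, and let $\mathcal A$ be a countable family of measurable sets. The *trace* of $A\in\mathcal A$ on the first $m$ points, and the number of distinct traces, are
$$
T_m(A)=\{i\in[m]:Z_i\in A\},\qquad N_m=|\{T_m(A):A\in\mathcal A\}|.
$$
Suppose $A$ contains $k$ of the first $n$ points. The next $j$ points all land in $A$ with probability $P(A)^j$, and its trace then has size $k+j$. Meanwhile, the number of index sets of the relevant size changes from $\binom nk$ to $\binom{n+j}{k+j}$. When $k$ is well below $nP(A)$, this gain outweighs the factor $P(A)^j$.

**Lemma 1 (Deviations force many traces).** *For all integers $n,j\ge1$,*
$$
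\mathbb P\Big(\exists A\in\mathcal A:\ nP(A)-|T_n(A)|\ge\frac{j+1}2\Big)\cdot\prod_{i=1}^j\Big(1+\frac in\Big)\ \le\ \mathbb E N_{n+j}.
$$

The logarithm of the product is about $j^2/(2n)$ when $j\ll n$. This is the only source of exponential decay in the paper.

### 3.2 Agnostic-PAC bound for the wrapper

We apply Lemma 1 to the error sets of the wrappers and to their complements. A single choice of $j$ gives the main theorem.

**Theorem 1 (Factorized agnostic-PAC bound).** *Let $P_{\rm T}$ be any target distribution, and let $n\ge1$, $\delta\in(0,1)$ and $\eta_n\ge0$. With probability at least $1-\delta$, all $\eta_n$-approximate ERMs $\widehat f_n\in\mathcal F_{\rm MR}$ satisfy*
$$
\mathcal E^{\rm est}_{\rm T}(\widehat f_n)\le\eta_n+2\sqrt6\,\sqrt{\frac{\log\Pi_{\mathcal R}(2n)+\log\Pi_{\mathcal H\mid\mathcal R}(2n)+\log(1/\delta)}{n}}.
$$

Theorem 1 of [1] is this statement with $4\sqrt6$ in place of $2\sqrt6$. The sample-complexity upper bounds in [1], including those for additive input transformations, use that theorem only through its statement. They can therefore rest on the present proof.

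### 3.3 Why a few extra points suffice

The event that every extra point lands in $A$ can be exponentially unlikely, so the argument might appear wasteful. The next corollary shows that it loses nothing in the leading exponent.

**Corollary 1 (Sharp leading exponent).** *In the setting of Lemma 1, for every $\varepsilon\ge1/n$,*
$$
\mathbb P\Big(\exists A\in\mathcal A:\ P(A)-\frac{|T_n(A)|}{n}\ge\varepsilon\Big)\le
\mathbb E N_{\lfloor(1+2\varepsilon)n\rfloor}\cdot\exp\Big(-\frac{2n(\varepsilon-1/n)^2}{1+2\varepsilon}\Big).
$$

The leading factor $2$ in the exponent cannot be increased. Indeed, take a single set of probability $1/2$ and $\varepsilon=x/\sqrt n$. As $n\to\infty$, the left side tends to the standard normal tail at $2x$, which is $e^{-(2+o(1))x^2}$ for large $x$.

Devroye [11] obtains the exponent $2n\varepsilon^2$ by counting traces on $n^2$ points. Corollary 1 counts them on at most $(1+2\varepsilon)n$ points.

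## 4 On Understanding the Simplification

**Steps removed.** The table lists what each route needs once the patterns have been counted. All four also use a union bound and the choice of one parameter.

| Route | Handling the unknown risk | Obtaining exponential decay |
|---|---|---|
| Double sampling [4] | $n$ ghost points; Chebyshev's inequality | Random split; Hoeffding or hypergeometric tail bound |
| Rademacher complexity [5] | $n$ ghost points; Jensen's inequality | Random signs; Massart's lemma; McDiarmid's inequality |
| Exponential symmetrization [6–8] | Ghost sample; Jensen's inequality inside an exponential | Markov's inequality; random swaps; a moment generating function bound |
| Lemma 1 | $j$ points lie in $A$ with probability $P(A)^j$ | A binomial identity; AM–GM |

The first three routes reduce the problem to a difference of two empirical means, and must then prove that this difference concentrates. Lemma 1 never forms such a difference, so that second task disappears. Its proof for a whole family is the same as its proof for a single set, apart from choosing a witness.

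**Origins of the ideas.** Adding independent points and using exchangeability goes back to Vapnik and Chervonenkis [4], and we retain both. Ghost samples of unequal size appear in [7, 11, 12].

The closest arguments we know are the $\varepsilon$-net proof of Haussler and Welzl [13] and the bound of Leboeuf, LeBlanc and Marchand [12]. The first uses a ratio of binomial coefficients for sets that miss the sample entirely. The second splits according to the number of sample errors, as we do, and inverts a hypergeometric tail. Both need a separate estimate showing that the ghost sample behaves typically with constant probability. We use an atypical event whose probability is known exactly.

For a single sum, Schmidt, Siegel and Srinivasan [14] and Impagliazzo and Kabanets [15] replace exponential moments by the probability that several trials all succeed. Comparing counts of configurations at two sample sizes is the method of Clarkson and Shor [16]. We have not found Lemma 1 or its proof in earlier work.

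**Limitations and outlook.** We reprove the main estimation theorem of [1]. The minimax lower bound and the approximation results of that paper are separate statements, which we do not revisit. The constant $2\sqrt6$ is chosen for easy arithmetic, and known refinements of the VC inequality also improve on $4\sqrt6$. Lemma 1 concerns sets, so real-valued losses for logit-exposing source models would need a further argument.

**Summary.** A likely deviation on $n$ points forces many traces on $n+j$ points. Reachability and relabeling limit the number of traces, and comparing the two counts proves the factorized PAC bound.

## Appendix A: Proofs of the Counting Lemma and the Factorized Bound

**Proof roadmap.** Section A.1 proves the counting lemma, and Section A.2 applies it to the wrapper class. Together they form the entire proof of Theorem 1. Section A.3 derives Corollary 1, which the theorem does not need.

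### A.1 Proof of Lemma 1

Call $I\subseteq[n]$ *bad* if $I=T_n(A)$ for some $A\in\mathcal A$ with $nP(A)\ge|I|+(j+1)/2$, and call such an $A$ a *witness*. The event in the lemma is that some $I$ is bad. For $0\le k\le n$, let

- $b_k$ be the probability that a given $k$-subset of $[n]$ is bad;
- $q_k$ be the probability that a given $(k+j)$-subset of $[n+j]$ equals $T_{n+j}(A)$ for some $A\in\mathcal A$.

The points are i.i.d., so neither probability depends on which subset is given.

**Extension.** Fix a $k$-subset $I$ of $[n]$ and condition on $Z_1,\dots,Z_n$. If $I$ is bad, let $A$ be its first witness in a fixed enumeration of $\mathcal A$. The next $j$ points all lie in $A$ with conditional probability
$$
P(A)^j\ \ge\ \Big(\frac{k+(j+1)/2}{n}\Big)^j\ \ge\ \prod_{i=1}^j\frac{k+i}{n},
$$
by the AM–GM inequality. When they do, $I\cup\{n+1,\dots,n+j\}=T_{n+j}(A)$. Hence
$$
q_k\ \ge\ b_k\prod_{i=1}^j\frac{k+i}{n}.\tag{1}
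$$

**Counting.** Multiply (1) by the identity
$$
\binom{n+j}{k+j}=\binom nk\prod_{i=1}^j\frac{n+i}{k+i}.
$$
The factors $k+i$ cancel. Summing over $k$ and using linearity of expectation gives
$$
\mathbb EN_{n+j}\ \ge\ \sum_{k=0}^n\binom{n+j}{k+j}q_k\ \ge\ \prod_{i=1}^j\Big(1+\frac in\Big)\cdot\sum_{k=0}^n\binom nk b_k .
$$
By the union bound, the last sum is at least the probability that some $I$ is bad. ∎

### A.2 Proof of Theorem 1

**Patterns.** Put $G=\Pi_{\mathcal R}(2n)\,\Pi_{\mathcal H\mid\mathcal R}(2n)$. On any $2n$ inputs, a prediction vector is obtained by choosing a reachable vector and then one of its relabelings. There are therefore at most $G$ prediction vectors. If $G=1$, the tuples $(x,\dots,x)$ show that $\mathcal F_{\rm MR}$ has only one member, so the estimation error is zero. Assume $G\ge2$.

Let $\mathcal A$ consist of the sets $\{(x,y):f(x)\ne y\}$ for $f\in\mathcal F_0$, together with their complements. On a fixed labeled sample, the prediction vector of $f$ determines the traces of both sets. Thus $N_{2n}\le2G$.

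**Choice of $j$.** Put
$$
L=\log(G/\delta),\qquad t=\sqrt{6nL},\qquad j=\lceil t\rceil .
$$
The bound to be proved is $\eta_n+2t/n$. It is trivial if $t>n$, so assume $t\le n$. Then $j\le n$, and so $N_{n+j}\le N_{2n}\le2G$. Also $t\ge\sqrt{6\log2}>2$, so $(j+1)/2\le(t+2)/2\le t$.

Since $1+u\ge2^u$ on $[0,1]$ and $8>e^2$,
$$
\prod_{i=1}^j\Big(1+\frac in\Big)\ \ge\ 2^{j^2/(2n)}\ \ge\ 8^{L}\ \ge\ \Big(\frac G\delta\Big)^2\ \ge\ \frac{2G}{\delta}.
$$

**Conclusion.** Apply Lemma 1 with $P=P_{\rm T}$. With probability at least $1-\delta$, every $A\in\mathcal A$ satisfies $nP(A)-|T_n(A)|\le t$. The error set of $f$ and its complement give the two sides of
$$
|R_{\rm T}(f)-\widehat R_n(f)|\le t/n\qquad\text{for all }f\in\mathcal F_0.\tag{2}
$$
Both risks pass to pointwise limits by bounded convergence, so (2) holds throughout $\mathcal F_{\rm MR}$. On this event, every $\eta_n$-approximate ERM $\widehat f_n$ and every $f\in\mathcal F_{\rm MR}$ satisfy
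$$
R_{\rm T}(\widehat f_n)\ \le\ \widehat R_n(\widehat f_n)+\frac tn\ \le\ \widehat R_n(f)+\eta_n+\frac tn\ \le\ R_{\rm T}(f)+\eta_n+\frac{2t}n .
$$
Taking the infimum over $f$ proves the theorem. ∎

### A.3 Proof of Corollary 1

Take $j=\lfloor2n\varepsilon\rfloor-1\ge1$. Then $(j+1)/2\le n\varepsilon$, so the event in the corollary is contained in the event in Lemma 1. Moreover, $n+j\le\lfloor(1+2\varepsilon)n\rfloor$ and $j\ge2n(\varepsilon-1/n)\ge0$.

For $i\le j$ we have $\log(1+i/n)\ge i/(n+i)\ge i/(n+j)$. Therefore
$$
\sum_{i=1}^j\log\Big(1+\frac in\Big)\ \ge\ \frac{j^2}{2(n+j)}\ \ge\ \frac{2n(\varepsilon-1/n)^2}{1+2\varepsilon}.
$$
The claim follows from Lemma 1, since $N_m$ is nondecreasing in $m$. ∎
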